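\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\mnot}{{\sim}}
\newcommand{\ctrue}{\mathsf{true}}
\newcommand{\cfalse}{\mathsf{false}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\At}{\mathsf{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\depth}{\mathit{depth}}
\newcommand{\hgt}{\mathit{ht}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\LT}{\mathrm{LT}}
\newcommand{\LE}{\mathrm{LE}}
\newcommand{\EQ}{\mathrm{EQ}}
\newcommand{\case}[1]{\par\smallskip\noindent\emph{#1:}}

\title{The Exact Depth of Minimum Model Semantics for\\ Extensional Higher-order Logic Programming with Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

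\begin{document}
\maketitle

\begin{abstract}
Charalambidis, \'Esik and Rondogiannis proved that a higher-order logic program with negation has a minimum model once one fixes the number $\kappa$ of levels of truth. We strengthen their theorem in two ways. First, the minimum models for all limit ordinals $\kappa$ are truncations of one another. Second, we determine the least $\kappa$ at which the ground first-order atoms of every program have their final values: it is the L\"owenheim number of second-order logic. For programs without function symbols we obtain a dichotomy. If quantifiers range only over individuals and first-order relations, the least such $\kappa$ is $\varepsilon_0$, and it is decidable whether an atom is finally true, false or undefined. If quantifiers of any one other type are allowed, the full L\"owenheim number is needed and truth is undecidable for every $\kappa$, even for programs with a single non-recursive clause.
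\end{abstract}

\section{Introduction}
In extensional higher-order logic programming~\cite{Wadge91,CHRW13}, predicates denote relations and can be passed as arguments to other predicates. Charalambidis, \'Esik and Rondogiannis~\cite{CER14} added negation to this paradigm, using the infinite-valued logic of~\cite{RW05}. This logic has a false value $F_\alpha$ and a true value $T_\alpha$ for each ordinal $\alpha$ below a parameter $\kappa$, together with an undefined value $0$. The main theorem of~\cite{CER14} says that, for each choice of $\kappa$, every program $\PP$ of their language $\HH$ has a minimum Herbrand model $M^\kappa_\PP$.

The theorem leaves open which $\kappa$ to choose, and the choice matters. Consider the program:
\[
\begin{array}{lll}
\mathtt{climb} & \leftarrow & \lambda X.\; X \vee \mathtt{climb}\,(\mnot\mnot X)\\
\mathtt{a} & \leftarrow & \mnot(\mathtt{climb}\;\cfalse)
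\end{array}
\]
The atom {\tt a} is undefined for $\kappa=\omega$ and true for $\kappa=\omega+\omega$. So a program has a proper class of minimum models. In order to speak of its meaning, we need to know that these models are compatible, and from which point on they give the same answers. For first-order programs, the construction of the minimum model stops at a countable ordinal~\cite{RW05}. For $\HH$ the situation turns out to be very different.

Throughout the paper $\kappa$ is a nonzero limit ordinal, so that negation is defined on every truth value, and an \emph{atom} is a ground atom of a first-order predicate, whose definition may use predicates of any order. Our contributions are the following:
\begin{itemize}
\item For every program and all $\mu<\kappa$, the model $M^\mu_\PP$ is the truncation of $M^\kappa_\PP$, at all types (Theorem~\ref{uniform}). Hence each atom has a final value that does not depend on any parameter.
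\item The least $\kappa$ that gives the final values of the atoms of all programs is the L\"owenheim number $\Lambda$ of second-order logic (Theorem~\ref{full}). This cardinal exceeds $\beth_\omega$, and it exceeds the first inaccessible cardinal if there is one. In particular, the countable levels of~\cite{RW05} do not suffice for $\HH$.
\item For programs without function symbols whose quantifiers range over individuals and first-order relations, the least such $\kappa$ is $\varepsilon_0$. If the types have height at most $n$, it is a tower of $n+1$ $\omega$'s. For these programs one can compute whether an atom is finally true, false or undefined (Theorem~\ref{tame}).
\item The restriction on quantifiers is the weakest possible restriction by type. Any one further type of quantifier raises $\varepsilon_0$ to $\Lambda$ and makes truth undecidable (Theorem~\ref{dichotomy}).
\end{itemize}

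The fixed point theory behind~\cite{CER14} is developed in~\cite{ER15,Esik15}, and the minimum model theorem for arbitrary first-order clause bodies is in~\cite{Lud11}. These results concern a fixed truth domain or a fixed stratified lattice. Later work on higher-order negation has introduced other semantics: one based on ground instantiation~\cite{RS18}, and the well-founded~\cite{CRS18}, stable~\cite{BCCKPR24} and equilibrium~\cite{CCKR26} semantics. The expressive power of higher-order Datalog under the semantics of~\cite{BCCKPR24} is determined in~\cite{CKNR25}. To our knowledge, neither the dependence of $M^\kappa_\PP$ on $\kappa$ nor its computability has been settled before. The techniques that we borrow from other areas are credited where they are introduced.

Section~\ref{overview} explains the ideas informally and Section~\ref{language} recalls what we need from~\cite{CER14}. The subsequent sections state the results, whose proofs are given in the appendices.

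\section{An Intuitive Overview of the Results}\label{overview}
Negation changes the sign of a truth value and raises its level by one: $\mnot F_\alpha=T_{\alpha+1}$ and $\mnot T_\alpha=F_{\alpha+1}$. A program without function symbols has two ways of reaching high levels.

The first is recursion. In the above program, $\mathtt{climb}\;\cfalse$ is the disjunction of $F_0,F_2,F_4,\ldots$, which is $F_\omega$ if that value exists and $0$ otherwise. Thus {\tt climb} advances by $\omega$ levels by iterating a predicate that advances by two. Iterating {\tt climb} gives $\omega^2$ levels. At higher types one can iterate the operation of iteration, and each new type contributes one exponentiation. This gives every ordinal below $\varepsilon_0$ as a lower bound. For the matching upper bound, we describe a predicate by finitely many assertions of the form ``the result is false if this argument is false now and that argument was true at an earlier level''. A finite computation finds the assertions that matter, and the number of its rounds controls the top exponent of a tower of $\omega$'s.

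The second way is quantification. Consider the clause:
\[
\mathtt{b}\;\leftarrow\;\exists G\,\big((G\,(\mnot\mnot\cfalse))\wedge\mnot(G\;\cfalse)\big)
\]
Classically its body is unsatisfiable. In the infinite-valued semantics, however, $G$ can separate $F_2$ from $F_0$, and {\tt b} receives the value $T_1$. So a quantifier of type $o\to o$ lets a program \emph{compare levels}. The program can then use an interval of truth values as the universe of a structure, and functions of type $o\to o$ as codes for arbitrary relations on it. In this way one clause can search for a model of a given second-order sentence. Its head becomes true only when there are enough levels to hold such a model.

\section{The Higher-Order Language $\HH$ and its Semantics}\label{language}
The \emph{predicate types} and \emph{argument types} are given by $\pi::=o\mid\rho\to\pi$ and $\rho::=\iota\mid\pi$. The expressions of type $\iota$ are the first-order terms. Expressions of predicate type are formed from predicate variables, predicate constants, $\ctrue$, $\cfalse$ and equations $t\approx t'$ between terms. The constructors are application, $\lambda$-abstraction, $\vee$ and $\wedge$ at every predicate type, and $\mnot$ and $\exists_\rho$ applied to expressions of type $o$. A \emph{program} is a finite set of clauses $\pp\leftarrow\EE$, where $\EE$ is a closed expression of the same type as the predicate constant $\pp$. We write $\EE_\pp$ for the disjunction of the bodies of the clauses for $\pp$, or for $\lambda\bar X.\cfalse$ if there are none. The Herbrand universe of $\PP$ is $U_\PP$; a constant is added if $\PP$ has none. An \emph{atom} of $\PP$ is an expression $\pp\,t_1\cdots t_m$ with $\pp:\iota^m\to o$ in $\PP$, $m\geq0$ and $t_i\in U_\PP$.

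The truth domain $V_\kappa$ is the chain
\[
F_0<F_1<\cdots<F_\alpha<\cdots<0<\cdots<T_\alpha<\cdots<T_1<T_0\qquad(\alpha<\kappa).
\]
The value $T_\alpha$ is \emph{true}, or has \emph{sign} $+$, and $F_\alpha$ is \emph{false}, or has sign $-$. Both have \emph{order} $\alpha$. The value $0$ has order $\infty$ and no sign. Notice that a join in $V_\kappa$ that is true is always attained. We have $x\sqsubseteq_\alpha y$ iff either $x=y$, or both values have order at least $\alpha$ and one of the following holds: $x=F_\alpha$, or $y=T_\alpha$, or both orders exceed $\alpha$. We write $x=_\alpha y$ if $x\sqsubseteq_\alpha y\sqsubseteq_\alpha x$.

Let $\sem{\iota}^\kappa=U_\PP$ and $\sem{o}^\kappa=V_\kappa$. The domain $\sem{\iota\to\pi}^\kappa$ contains all functions from $U_\PP$ to $\sem{\pi}^\kappa$. The domain $\sem{\pi_1\to\pi_2}^\kappa$ contains the functions that are \emph{$\alpha$-monotonic}, i.e., preserve $\sqsubseteq_\alpha$, for all $\alpha<\kappa$. An \emph{interpretation} (always a Herbrand one) assigns to each predicate constant of $\PP$ an element of its domain. The relations $\leq$ and $\sqsubseteq_\alpha$ extend pointwise to functions and interpretations. We write $I\sqsubseteq J$ if $I=J$ or if, for some $\alpha$, $I\sqsubseteq_\alpha J$ holds and $I=_\alpha J$ fails.

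An \emph{environment} $\eta$ is an interpretation together with values for some variables. The meaning $\sem{\EE}_\eta$ is defined by reading $\vee$ and $\exists$ as joins, $\wedge$ as meet, and application and abstraction as usual. Negation is as in Section~\ref{overview}, with $\mnot0=0$. Equations, $\ctrue$ and $\cfalse$ take the values $T_0$ and $F_0$. Finally, $T_\PP(I)(\pp)=\sem{\EE_\pp}_I$, and $I$ is a \emph{model} of $\PP$ iff $T_\PP(I)\leq I$. We omit the superscript $\kappa$ when it is fixed.

\begin{theorem}[{\cite[Lemmas 1--7 and Theorem 3]{CER14}}]\label{cer}
Let $\PP$ be a program and let $\kappa$ be given.
\begin{enumerate}
\item Each $\sem{\pi}$, as well as the set of interpretations, is a complete lattice under $\leq$, with pointwise joins and binary meets. If $x\sqsubseteq_\beta y$ and $\alpha<\beta$, then $x=_\alpha y$. If $x=_\alpha y$ for all $\alpha<\kappa$, then $x=y$. If $x_j\sqsubseteq_\alpha y_j$ for all $j$, then $\bigvee_j x_j\sqsubseteq_\alpha\bigvee_j y_j$.
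\item The meaning of an expression belongs to the domain of its type, and $T_\PP$ is $\alpha$-monotonic for all $\alpha<\kappa$.
\item The relation $\sqsubseteq$ is a partial order, and $\PP$ has a $\sqsubseteq$-least model $M^\kappa_\PP$. This model is a fixed point of $T_\PP$.
\end{enumerate}
\end{theorem}

The following terminology will be used to classify programs.

\begin{definition}
The \emph{height} of a predicate type is defined by $\hgt(o)=0$, $\hgt(\iota\to\pi)=\hgt(\pi)$ and $\hgt(\pi_1\to\pi_2)=\max\{\hgt(\pi_1)+1,\hgt(\pi_2)\}$. The height of a program is the largest height of the type of a predicate constant or predicate subexpression in it. A \emph{Datalog program} is one without function symbols. A program is \emph{tame} if each of its existential quantifiers has type $\iota$ or a type of height $0$, i.e., $\iota^m\to o$ with $m\geq0$.
\end{definition}

Tameness does not restrict the types of predicate constants or of $\lambda$-bound variables, nor the use of negation and recursion.

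\section{Uniform Minimum Model Semantics for $\HH$}
The domains for two ordinals $\mu<\kappa$ consist of functions on different sets, so we must first relate them. For $x\in V_\kappa$, let $r(x)=x$ if $x$ has order less than $\mu$, and $r(x)=0$ otherwise. On $U_\PP$, let $r$ be the identity. The next lemma extends this \emph{truncation} to all types. It is in the spirit of \'Esik's representation of stratified lattices as inverse limits~\cite{Esik15}.

\begin{lemma}\label{trunc}
Let $\mu<\kappa$. The map $r$ extends to surjections $r:\sem{\pi}^\kappa\to\sem{\pi}^\mu$ such that $r(f)(r(d))=r(f(d))$ and:
\begin{enumerate}
\item for $\alpha<\mu$, we have $x\sqsubseteq_\alpha y$ iff $r(x)\sqsubseteq_\alpha r(y)$;
\item $r$ preserves all joins and binary meets;
\item $r(\sem{\EE}^\kappa_\eta)=\sem{\EE}^\mu_{r\circ\eta}$ for every expression $\EE$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Uniform Minimum Model Theorem]\label{uniform}
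Let $\PP$ be a program and $\mu<\kappa$. Then, $M^\mu_\PP=r\circ M^\kappa_\PP$.
\end{theorem}

Consequently, for an atom $\At$ there are two possibilities. Either $M^\kappa_\PP(\At)=0$ for all $\kappa$, or there is a value $x\neq0$ such that $M^\kappa_\PP(\At)=x$ when $\kappa$ exceeds the order of $x$, and $M^\kappa_\PP(\At)=0$ otherwise.

\begin{definition}
The \emph{final value} $M^\infty_\PP(\At)$ is $0$ in the first case and $x$ in the second. The ordinal $\depth(\PP)$ is the least one that exceeds the orders of all nonzero final values of atoms of $\PP$. The depth of a class of programs is the supremum of the depths of its members.
\end{definition}

Thus $M^\kappa_\PP$ gives every atom its final value iff $\kappa\geq\depth(\PP)$. It is necessary to measure depth on atoms, since the denotation of $\lambda X.X:o\to o$ already takes every value in $V_\kappa$.

\section{The Depth of the Full Language $\HH$}
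Second-order logic is understood with its standard semantics, in which relation variables range over all relations. Its \emph{L\"owenheim number} $\Lambda$ is the least cardinal such that every satisfiable second-order sentence has a model of cardinality at most $\Lambda$; see~\cite{Vaa01}. The following two lemmas translate between programs and sentences.

\begin{lemma}\label{upper}
Let $\At$ be an atom of a program $\PP$ and let $s$ be a sign. One can compute a second-order sentence that is satisfiable iff $M^\infty_\PP(\At)$ has sign $s$. In that case, the cardinality of each of its models exceeds the order of $M^\infty_\PP(\At)$.
\end{lemma}

\begin{lemma}\label{lower}
Let $\rho$ be a predicate type of positive height and let $\varphi$ be a second-order sentence. One can compute a Datalog program $\PP=\{\pp\leftarrow\EE\}$, where $\pp:o$ and $\EE$ has no predicate constants and only quantifiers of type $\rho$, such that:
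\begin{enumerate}
\item if $M^\infty_\PP(\pp)=T_\alpha$, then $\varphi$ has a model of cardinality at most $|\alpha|$;
\item if $\varphi$ has a model, then $M^\infty_\PP(\pp)$ is true, and its order is finite if $\varphi$ has a finite model.
\end{enumerate}
\end{lemma}

\begin{theorem}[Depth Theorem]\label{full}
The class of all programs of $\HH$ has depth exactly $\Lambda$. That is, $M^\Lambda_\PP$ gives the final value of every atom of every program $\PP$, and no smaller ordinal has this property. Moreover, the problem whether an atom is finally true is many-one equivalent to second-order satisfiability.
\end{theorem}

\section{The Depth of Tame Higher-Order Datalog}\label{tamesec}
In this section $\PP$ is a tame Datalog program of height at most $n$. We describe a finite computation that finds the signs of its atoms. The rules below are modelled on the intersection types with priorities of Kobayashi and Ong~\cite{KO09}, which decide the model checking problem for recursion schemes~\cite{Ong06}; see also~\cite{Parys21}. Our task is to show that such rules capture the minimum model, which is not defined by rewriting, and to extract an ordinal bound from them.

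\begin{definition}
The finite set $\Theta_\pi$ of \emph{assertions} of type $\pi$ is defined as follows, where the sign of an assertion is its last symbol:
\begin{itemize}
\item $\Theta_o=\{+,-\}$;
\item $\Theta_{\iota\to\pi}$ consists of all $d\to\theta$ with $d\in U_\PP$ and $\theta\in\Theta_\pi$;
\item $\Theta_{\pi_1\to\pi_2}$ consists of all $(S,L)\to\theta$ with $\theta\in\Theta_{\pi_2}$ and $S,L\subseteq\Theta_{\pi_1}$, such that every member of $S$ has the sign of $\theta$.
\end{itemize}
A \emph{context} is a set of pairs $x:\theta$, where $x$ is a predicate constant or variable and $\theta$ is an assertion of its type. For a set $X$ of assertions or of pairs, $X^s$ is its part of sign $s$.
\end{definition}

Intuitively, $S$ lists what is needed of the argument at the current level, and $L$ what is needed at earlier levels. We write $\Gamma,R:S$ for $\Gamma\cup\{R:\theta\mid\theta\in S\}$, and $\bar s$ for the sign opposite to $s$.

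\begin{definition}\label{rules}
For expressions without free individual variables, $\Gamma;\Delta\vdash\EE:\theta$ is defined by the following rules. Contexts that are not shown are $\Gamma;\Delta$, and bound variables are renamed so as not to occur in them.
\begin{enumerate}
\item $x:\theta$, if this pair belongs to $\Gamma$.
\item $\ctrue:+$, $\cfalse:-$, $(d\approx d):+$, and $(d\approx d'):-$ for $d\neq d'$.
\item $\mnot\EE:s$, if $\Delta;\Delta\vdash\EE:\bar s$.
\item $\EE_1\vee\EE_2:\theta$, if $\theta$ is positive and $\EE_i:\theta$ for some $i$, or $\theta$ is negative and $\EE_i:\theta$ for both $i$. For $\wedge$, interchange ``some'' and ``both''.
\item $(\EE\,d):\theta$, if $\EE:d\to\theta$. Also $\lambda X.\EE:d\to\theta$, if $\EE[d/X]:\theta$.
\item $(\EE_1\,\EE_2):\theta$, if for some $S,L$ we have $\EE_1:(S,L)\to\theta$, and $\EE_2:\theta'$ for all $\theta'\in S$, and $\Delta;\Delta\vdash\EE_2:\theta'$ for all $\theta'\in L$.
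\item $\lambda R.\EE:(S,L)\to\theta$, if $\Gamma,R:S;\ \Delta,R:L\vdash\EE:\theta$.
\item $\exists_\iota X\,\EE:+$, if $\EE[d/X]:+$ for some $d$. Also $\exists_\iota X\,\EE:-$, if $\EE[d/X]:-$ for all $d$.
\item Let $R$ have type $\iota^m\to o$. Then $\exists R\,\EE:-$, if $\EE:-$. Also $\exists R\,\EE:+$, if $\Gamma,R:C;\ \Delta,R:C\vdash\EE:+$ for some $C$ that is \emph{consistent}, i.e., contains no two assertions differing only in sign.
\end{enumerate}
\end{definition}

This relation is decidable by recursion on $\EE$, and it is monotone in both contexts. For contexts that mention only predicate constants of $\PP$, let $\Phi(\Gamma,\Delta)=\{\pp:\theta\mid\Gamma;\Delta\vdash\EE_\pp:\theta\}$. Define
\[
\Delta_0=\emptyset,\qquad \Delta_{k+1}=\Phi(\Delta_k,\Delta_k)^+\cup\Gamma_k,
\]
where $\Gamma_k$ is the largest $\Gamma$ with $\Gamma\subseteq\Phi(\Gamma,\Delta_k)^-$. By monotonicity, $\Gamma_k$ exists and the sets $\Delta_k$ increase. Hence $\Delta_{N+1}=\Delta_N$, where $N$ is the number of pairs $\pp:\theta$. For an atom $\At=\pp\,d_1\cdots d_m$ we abbreviate the pair $\pp:d_1\to\cdots\to d_m\to s$ by $\At:s$. Let $\exp_0(\gamma)=\gamma$ and $\exp_{i+1}(\gamma)=\omega^{\exp_i(\gamma)}$, so that $\varepsilon_0=\sup_n\exp_n(\omega)$.

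\begin{lemma}[Completeness]\label{complete}
If $M^\kappa_\PP(\At)$ has sign $s$ for some $\kappa$, then $(\At:s)\in\Delta_N$.
\end{lemma}

\begin{lemma}[Bounded Soundness]\label{sound}
Let $c$ be the largest number of nodes in the syntax tree of an expression $\EE_\pp$. If $(\At:s)\in\Delta_N$, then $M^\infty_\PP(\At)$ has sign $s$ and order at most $\exp_n(cN)$.
\end{lemma}

\begin{lemma}\label{towers}
For all $n,k<\omega$ there is a Datalog program without quantifiers, of height at most $n$, whose depth exceeds $\exp_n(k)$.
\end{lemma}

\begin{theorem}[Effective Minimum Model Theorem]\label{tame}
The class of tame Datalog programs of height at most $n$ has depth exactly $\exp_n(\omega)$, and the class of all tame Datalog programs has depth exactly $\varepsilon_0$. Given such a program and an atom, one can compute whether the final value of the atom is true, false or $0$.
\end{theorem}

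The depths at heights $0,1,2$ are thus $\omega$, $\omega^\omega$ and $\omega^{\omega^\omega}$. Towers of $\omega$'s are also known to bound a different quantity, namely the well-orders generated by algebraic schemes~\cite{BE10} and in the pushdown hierarchy~\cite{BC10}.

\section{A Dichotomy for Higher-Order Datalog with Negation}
The authors of~\cite{CER14} suggest implementing a higher-order extension of Datalog on the basis of their semantics. The preceding results tell us precisely which types of quantifiers such a language can admit without further restrictions.

\begin{theorem}[Dichotomy Theorem]\label{dichotomy}
Let $Q$ be any set of argument types, and let $\mathcal D_Q$ be the class of Datalog programs whose quantifiers have types in $Q$.
\begin{enumerate}
\item If $Q$ contains no predicate type of positive height, then $\mathcal D_Q$ has depth $\varepsilon_0$. For every $\kappa\geq\varepsilon_0$, it is decidable whether $M^\kappa_\PP(\At)$ is true, false or $0$, given $\PP\in\mathcal D_Q$ and $\At$.
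\item Otherwise $\mathcal D_Q$ has depth $\Lambda$, and for every $\kappa$ it is undecidable whether $M^\kappa_\PP(\At)$ is true. Both statements already hold for programs with one non-recursive clause.
\end{enumerate}
\end{theorem}

This also bears on the question, raised in~\cite{CRS18}, of how the infinite-valued and the well-founded semantics are related. The well-founded model of a Datalog program lives in finite domains and is computable. By the second part of the theorem, for no $\kappa$ does it have the same true atoms as $M^\kappa_\PP$ on all non-recursive Datalog programs, and the same holds for any other computable semantics.

\section{Future Work}
We have determined the depth of $\HH$ and of each of its Datalog fragments given by a set of quantifier types. Two questions are not answered here. The first is the exact depth of tame programs with function symbols. The second is whether, for tame Datalog programs, one can compute the order of a final value as well as its sign. It would also be worthwhile to look for smaller function domains in which quantifiers of all types behave like the tame ones.

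\appendix

\section{Proofs of Lemma~\ref{trunc} and Theorem~\ref{uniform}}

\begin{proof}[Proof of Lemma~\ref{trunc}]
We construct the surjections and prove (1) by induction on the type. At a type where (1) holds, Theorem~\ref{cer} gives
\[
r(x)=r(y)\quad\text{iff}\quad x=_\alpha y\text{ for all }\alpha<\mu.\tag{$*$}
\]
At type $o$, (1) holds because $r(x)=_\alpha x$ for $\alpha<\mu$. At type $\iota\to\pi$, take $r(f)=r\circ f$.

Consider $\pi_1\to\pi_2$. If $r(d)=r(d')$, then $r(f(d))=r(f(d'))$ by $(*)$ and the $\alpha$-monotonicity of $f$. Since $r$ is onto at $\pi_1$, the equation $r(f)(r(d))=r(f(d))$ defines a function $r(f)$. It is $\alpha$-monotonic for $\alpha<\mu$, by (1) at $\pi_1$ and $\pi_2$. Statement (1) at the new type follows pointwise. For surjectivity, let $g\in\sem{\pi_1\to\pi_2}^\mu$, let $j$ be a right inverse of $r$ at $\pi_2$, and put $f=j\circ g\circ r$. For $\alpha<\mu$, $f$ is $\alpha$-monotonic by (1). For $\alpha\geq\mu$, $d\sqsubseteq_\alpha d'$ implies $r(d)=r(d')$ by $(*)$, hence $f(d)=f(d')$. So $f\in\sem{\pi_1\to\pi_2}^\kappa$, and $r(f)=g$.

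It suffices to prove (2) at type $o$. There $r$ is monotone, so it preserves binary meets and the join of any set with a greatest element. Any other set has the form $X=\{F_\beta\mid\beta\in B\}$. Both $r(\bigvee X)$ and the join of $r(X)$ in $V_\mu$ equal $F_{\sup B}$ if $\sup B<\mu$, and $0$ otherwise.

Statement (3) follows by induction on $\EE$. Application uses the defining equation of $r$, and abstraction uses this equation and surjectivity. The cases $\vee$ and $\wedge$ use (2), and $\exists$ uses (2) and surjectivity. Negation commutes with $r$ because $\mu$ is a limit ordinal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{uniform}]
Write $r(I)$ for $r\circ I$. By Lemma~\ref{trunc}, $r$ commutes with $T_\PP$. So $r(M^\kappa_\PP)$ is a model over $V_\mu$, and $M^\mu_\PP\sqsubseteq r(M^\kappa_\PP)$.

Conversely, the set $\mathcal S=\{I\mid r(I)=M^\mu_\PP\}$ is nonempty, and it is closed under nonempty joins and under $T_\PP$. Thus $K=\bigvee\mathcal S$ belongs to $\mathcal S$ and satisfies $T_\PP(K)\leq K$. Hence $M^\kappa_\PP\sqsubseteq K$. If $M^\kappa_\PP=_\alpha K$ for all $\alpha<\mu$, then $r(M^\kappa_\PP)=r(K)$ by $(*)$. Otherwise $M^\kappa_\PP\sqsubseteq K$ is witnessed by some $\alpha<\mu$, and by Lemma~\ref{trunc}(1) the same $\alpha$ witnesses $r(M^\kappa_\PP)\sqsubseteq r(K)$. In both cases $r(M^\kappa_\PP)\sqsubseteq M^\mu_\PP$.
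\end{proof}

\section{Proofs of Lemmas~\ref{upper},~\ref{lower} and Theorem~\ref{full}}

Let $\mathcal R_\xi$ be the set of all sets of rank less than $\xi$. We use the standard fact that there is a second-order sentence $\sigma$ whose models are, up to isomorphism, exactly the structures $(\mathcal R_\xi,\in)$ for limit ordinals $\xi>\omega$; see~\cite{Mag71,Vaa01}.

\begin{proof}[Proof of Lemma~\ref{upper}]
Code terms by hereditarily finite sets and $V_\kappa$ by $(2\times\kappa)\cup\{\emptyset\}$. The program involves finitely many types and subexpressions, and forming a product or a function space raises the rank by a finite amount. So there is an $m<\omega$, depending only on $\PP$, such that $\mathcal R_{\kappa+m}$ contains the relevant domains, the set of interpretations, their orderings, and the meaning of each subexpression as a function of the interpretation and its free variables.

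Writing out the definitions of Section~\ref{language} gives a formula $\psi(\kappa)$ of set theory stating that $\kappa$ is a nonzero limit ordinal and that the $\sqsubseteq$-least model over $V_\kappa$ gives $\At$ a value of sign $s$. Its quantifiers range over elements and subsets of the sets just listed. Hence, for a limit $\xi>\kappa$, the formula $\psi(\kappa)$ holds in $\mathcal R_\xi$ iff it is true. The sentence $\sigma\wedge\exists\kappa\,\psi(\kappa)$ is therefore satisfiable iff $M^\infty_\PP(\At)$ has sign $s$. If that value has order $\alpha$, any model is isomorphic to some $\mathcal R_\xi$ with $\xi>\kappa>\alpha$. This contains all subsets of $\alpha$, so its cardinality exceeds $\alpha$.
\end{proof}

For Lemma~\ref{lower} we use the following abbreviations, where $X,Y$ are expressions of type $o$ and $G:o\to o$ is a fresh variable:
\begin{align*}
\NE(X,Y)&=\exists G\,((G\,X)\wedge\mnot(G\,Y)), & \LT(X,Y)&=\NE(X\vee Y,X),\\
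\LE(X,Y)&=\LT(\NE(X,\mnot\mnot X),Y), & \EQ(X,Y)&=\LE(X,Y)\wedge\LE(Y,X).
\end{align*}
We use the same names for the operations that they denote on $V_\kappa$.

\begin{lemma}\label{tests}
Let $x,y\in V_\kappa$ and let $\alpha$ be the smaller of their orders.
\begin{enumerate}
\item Suppose that $g:V_\kappa\to V_\kappa$ takes only values of order $>\gamma$ and is constant on the values of order $>\gamma$. Then $g\in\sem{o\to o}$.
\item If $x\neq y$ then $\NE(x,y)\geq T_{\alpha+2}$. Otherwise $\NE(x,y)\leq0$.
\item If $x<y$ then $\LT(x,y)\geq T_{\alpha+2}$. Otherwise $\LT(x,y)\leq0$.
\item Let $x=T_\beta$. If $x\leq y$ then $\LE(x,y)\geq T_{\beta+2}$, and otherwise $\LE(x,y)\leq0$. If $x=y$ then $\EQ(x,y)\geq T_{\beta+2}$, and otherwise $\EQ(x,y)\leq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $\beta\leq\gamma$, any two values of $g$ are related by $=_\beta$. For $\beta>\gamma$, if $z\sqsubseteq_\beta z'$ then $z=z'$ or both have order $>\gamma$, so $g(z)=g(z')$.

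(2) We always have $z\wedge\mnot z\leq0$. If $x\neq y$, then one of them has order $\alpha<\kappa$. By (1) with $\gamma=\alpha$, some $g\in\sem{o\to o}$ has $g(x)=T_{\alpha+1}$ and $g(y)=F_{\alpha+1}$. This proves (2), and (3) follows at once.

(4) We first show that $\NE(T_\beta,T_{\beta+2})=T_{\beta+1}$. Let $g(z)=T_\beta$ for $z\geq T_\beta$ and $g(z)=F_\beta$ otherwise. For $\gamma\neq\beta$, $g$ is $\gamma$-monotonic by the two arguments in (1). It is $\beta$-monotonic because $z\geq T_\beta$ and $z\sqsubseteq_\beta z'$ imply $z'=z$. This $g$ yields the value $T_{\beta+1}$. A function $h$ yielding a greater value would have $h(T_{\beta+2})=F_\gamma$ with $\gamma<\beta$. But $T_\beta=_\gamma T_{\beta+2}$, so $h(T_\beta)=F_\gamma$ and the conjunction would be false.

It follows that $\LE(T_\beta,y)=\LT(T_{\beta+1},y)$. Since $T_{\beta+1}<y$ iff $T_\beta\leq y$, the claim for $\LE$ follows from (3). For $\EQ$, if $y<x$ then the first conjunct is at most $0$. If $y\geq x$ then $y$ is true, and the claim for $\LE$ applies to both conjuncts.
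\end{proof}

\begin{proof}[Proof of Lemma~\ref{lower}]
We first use quantifiers of the types $o$ and $o\to o$, and write $\forall X\,\EE$ for $\mnot\exists X\,\mnot\EE$. If all instances of $\EE$ are at least $T_\beta$, then $\forall X\,\EE$ is at least $T_{\beta+2}$. If some instance is at most $0$, then so is $\forall X\,\EE$.

Without changing the cardinalities of the models of $\varphi$, we may assume that it has no non-logical symbols, that its second-order variables are relation variables of a common arity $k\geq1$, and that negation is applied only to atomic formulas. Represent each individual variable $x$ by a variable $X:o$, and each relation variable $R$ by $k$ variables $G_1,\ldots,G_k:o\to o$. With further variables $Y,Z,W:o$, define a translation that commutes with $\wedge$ and $\vee$ and satisfies:
\begin{align*}
(x_1=x_2)^*&=\EQ(X_1,X_2),\\
(x_1\neq x_2)^*&=\NE(X_1,X_2),\\
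(R\,x_1\cdots x_k)^*&=\exists W\big(\LE(Y,W)\wedge\textstyle\bigwedge_i\EQ(X_i,G_i\,W)\big),\\
(\neg R\,x_1\cdots x_k)^*&=\forall W\big(\LT(W,Y)\vee\textstyle\bigvee_i\NE(X_i,G_i\,W)\big),\\
(\exists x\,\psi)^*&=\exists X\big(\LE(Z,X)\wedge\LT(X,Y)\wedge\psi^*\big),\\
(\forall x\,\psi)^*&=\forall X\big(\LT(X,Z)\vee\LE(Y,X)\vee\psi^*\big),\\
(\exists R\,\psi)^*&=\exists G_1\cdots\exists G_k\,\psi^*,\qquad(\forall R\,\psi)^*=\forall G_1\cdots\forall G_k\,\psi^*.
\end{align*}
Give $Y$ and $Z$ the values $T_\gamma$ and $T_\delta$, where $\gamma<\delta<\kappa$, and put
\[
J=\{T_\beta\mid\beta\leq\gamma\},\qquad A=\{T_\beta\mid\gamma<\beta\leq\delta\}.
\]
Functions $g_1,\ldots,g_k\in\sem{o\to o}$ \emph{code} the relation $\{(g_1(z),\ldots,g_k(z))\mid z\in J\}\cap A^k$. Let $\mathfrak A$ be the structure with universe $A$ in which relation variables range over the coded relations.

We claim that for each $\psi$ there is a $c_\psi<\omega$ with the following property. Whenever the free individual variables have values in $A$, the value of $\psi^*$ is at least $T_{\delta+c_\psi}$ if $\psi$ holds in $\mathfrak A$, and is at most $0$ otherwise. Indeed, by Lemma~\ref{tests}, the four guards in the translation test $W\in J$, $W\notin J$, $X\in A$ and $X\notin A$, respectively. The displayed occurrences of $\EQ$ and $\NE$ have their first argument in $A$, and test equality and inequality. Each test is at least $T_{\delta+2}$ when it succeeds and at most $0$ when it fails. An instance outside the range of a guarded quantifier therefore contributes at most $0$ under $\exists$, and at least $T_{\delta+2}$ under $\forall$. The claim follows by induction on $\psi$, with each $\forall$ adding $2$ to the constant.

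Let $\chi=\exists R\,\forall x_1\cdots\forall x_k\,R\,x_1\cdots x_k$. If $\chi$ holds in $\mathfrak A$, then $|A^k|\leq|J|$. In turn, this inequality implies that \emph{every} $k$-ary relation on $A$ is coded, and hence that $\chi$ holds. To see this, note that by Lemma~\ref{tests}(1) any map $J\to A\cup\{0\}$, extended by $0$ outside $J$, belongs to $\sem{o\to o}$. A nonempty relation is coded by the components of a surjection from $J$ onto it, and the empty relation by the constant $0$. Now let
\[
\EE=\exists Y\,\exists Z\,\big(Z\wedge\LT(Z,Y)\wedge(\chi\wedge\varphi)^*\big).
\]
Since $M^\kappa_\PP$ is a fixed point, $M^\kappa_\PP(\pp)=\sem{\EE}^\kappa$.

Suppose that this value is $T_\alpha$. It is attained at some values of $Y$ and $Z$. The first two conjuncts force these to be $T_\gamma$ and $T_\delta$ with $\gamma<\delta\leq\alpha$. The third shows that $A$ is a standard model of $\varphi$, and $|A|\leq|\alpha|$. Conversely, suppose that $\varphi$ has a model of cardinality $\nu$. Let $\gamma$ be the cardinal $\nu^k$, and take the ordinal sums $\delta=\gamma+\nu$ and $\kappa=\delta+\omega$. Then $|A|=\nu$ and $|A^k|\leq|J|$, so $\sem{\EE}^\kappa$ is true. If $\nu$ is finite then $\kappa=\omega$. This proves (1) and (2).

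It remains to change the types of the quantifiers. Write $\rho=\rho_1\to\cdots\to\rho_m\to o$, where some $\rho_l$ is a predicate type. Every argument type has a closed expression without quantifiers or predicate constants: an individual constant, or $\lambda\bar U.\cfalse$. Choose such expressions $C_i$ of the types $\rho_i$, and a list $\bar C'$ of them for the arguments of $\rho_l$. For a variable $H:\rho$ put
\[
\widehat H=\lambda X.\,H\,C_1\cdots C_{l-1}\,(\lambda\bar U.X)\,C_{l+1}\cdots C_m\ :\ o\to o.
\]
Every $g\in\sem{o\to o}$ is a value of $\widehat H$. Namely, let $H$ be $\lambda d_1\ldots d_m.\,g(d_l\,\bar C')$, which is in $\sem{\rho}$ by Theorem~\ref{cer}(2). Using constant functions, every truth value is a value of $\widehat H\,\cfalse$. So we may replace each quantified variable by $\widehat H$ or $\widehat H\,\cfalse$ for a fresh $H$, and quantify over $H$ instead, without changing the meaning of $\EE$.
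\end{proof}

\begin{proof}[Proof of Theorem~\ref{full}]
If an atom has a nonzero final value of order $\alpha$, the sentence of Lemma~\ref{upper} has a model of cardinality at most $\Lambda$, so $\alpha<\Lambda$. Hence every program has depth at most $\Lambda$. For satisfiable $\varphi$, the depth of the program of Lemma~\ref{lower} exceeds the least cardinality of a model of $\varphi$. The supremum of these cardinalities is $\Lambda$. The two lemmas also give the two reductions.
\end{proof}

\section{Proof of Lemma~\ref{complete}}

Fix $\kappa$ and write $M=M^\kappa_\PP$. For $\alpha<\kappa$, let $(M]_\alpha=\{I\mid I=_\beta M\text{ for all }\beta<\alpha\}$. By Theorem~\ref{cer}, this set is closed under $T_\PP$ and nonempty joins. Let $\ell(x)=x$ if $x$ has order $<\alpha$, and $\ell(x)=F_\alpha$ otherwise. Then $\ell\in\sem{o\to o}$, because $\ell(x)=_\beta x$ for $\beta<\alpha$, while for $\beta\geq\alpha$ the relation $x\sqsubseteq_\beta y$ implies $\ell(x)=\ell(y)$. So the equation $M_{<\alpha}(\pp)\,\bar d=\ell(M(\pp)\,\bar d)$ defines an interpretation $M_{<\alpha}\in(M]_\alpha$. We will use the minimality of $M$ through the following principle.

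\begin{lemma}\label{principle}
Suppose that $\mathcal S\subseteq(M]_\alpha$ contains $M_{<\alpha}$ and is closed under $T_\PP$ and nonempty joins. Then, $M\sqsubseteq_\alpha K$ for some $K\in\mathcal S$.
\end{lemma}

\begin{proof}
Let $K=\bigvee\mathcal S\in\mathcal S$. Then $T_\PP(K)\leq K$, so $M\sqsubseteq K$. As $K\in(M]_\alpha$, either $M=K$ or $M\sqsubseteq_\beta K$ for some $\beta\geq\alpha$. Both imply $M\sqsubseteq_\alpha K$.
\end{proof}

We now associate with each $f\in\sem{\pi}$ sets $\tau_\alpha(f)\subseteq\Theta_\pi$, by induction on $\pi$. Write $\tau_{<\alpha}$ and $\tau_{\leq\alpha}$ for the unions of the $\tau_\beta$ over $\beta<\alpha$ and $\beta\leq\alpha$. Let $\theta=a_1\to\cdots\to a_m\to s$. Arguments $d_1,\ldots,d_m$ are \emph{$\alpha$-covered} by $\theta$ if $d_i=a_i$ at positions of type $\iota$, and
\[
\tau_{\leq\alpha}(d_i)^s\subseteq S\quad\text{and}\quad\tau_{<\alpha}(d_i)\subseteq L\qquad\text{whenever }a_i=(S,L).
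\]
We put $\theta\in\tau_\alpha(f)$ iff $f\,\bar d$ has sign $s$ and order at most $\alpha$ for \emph{some} $\bar d$ that is $\alpha$-covered by $\theta$. For an environment, $\tau_\alpha(\eta)=\{x:\theta\mid\theta\in\tau_\alpha(\eta(x))\}$. The following facts are immediate from the definition:
\begin{enumerate}
\item[(a)] Arguments that are $\alpha$-covered by $\theta$ are $\beta$-covered by $\theta$ for all $\beta\leq\alpha$.
\item[(b)] If $f=_\alpha g$ then $\tau_\alpha(f)=\tau_\alpha(g)$. If $f\sqsubseteq_\alpha g$ then $\tau_\alpha(f)^+\subseteq\tau_\alpha(g)^+$.
\item[(c)] $\tau_\alpha(\bigvee_j f_j)^+=\bigcup_j\tau_\alpha(f_j)^+$, since true joins are attained.
\end{enumerate}

\begin{lemma}\label{extract}
Let $\EE$ be an expression with tame quantifiers and without function symbols or free individual variables. If $\theta\in\tau_\alpha(\sem{\EE}_\eta)$ has sign $s$, then $\tau_{\leq\alpha}(\eta)^s;\tau_{<\alpha}(\eta)\vdash\EE:\theta$.
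\end{lemma}

\begin{proof}
We use induction on the size of $\EE$, for all $\alpha,\eta,\theta$. Call the two contexts $\Gamma$ and $\Delta$. For smaller expressions $\EE'$, the induction hypothesis and monotonicity give:
\begin{align}
\Gamma;\Delta&\vdash\EE':\theta'\quad\text{for }\theta'\in\tau_{\leq\alpha}(\sem{\EE'}_\eta)^s,\label{now}\\
\Delta;\Delta&\vdash\EE':\theta'\quad\text{for }\theta'\in\tau_{<\alpha}(\sem{\EE'}_\eta).\label{before}
\end{align}
Variables, constants and equations are immediate. So are application and abstraction at type $\iota$, by rule 5.

\case{Case $\vee$, $\wedge$, $\exists_\iota$} A join is at least $T_\alpha$ iff some member is, and at most $F_\alpha$ iff all members are. The dual holds for binary meets. Apply this to the values at the witnessing arguments, and use (\ref{now}) with rule 4 or 8.

\case{Case $\mnot\EE'$} The value of $\EE'$ has sign $\bar s$ and order less than $\alpha$. Use (\ref{before}) and rule 3.

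\case{Case $(\EE_1\,\EE_2)$, with $\EE_2$ of predicate type} Let $d=\sem{\EE_2}_\eta$, $S=\tau_{\leq\alpha}(d)^s$ and $L=\tau_{<\alpha}(d)$. Placing $d$ in front of the witnesses for $\theta$ shows that $(S,L)\to\theta$ is in $\tau_\alpha(\sem{\EE_1}_\eta)$. Now (\ref{now}) and (\ref{before}) give the premises of rule 6.

\case{Case $\lambda R.\EE'$} Let $\theta=(S,L)\to\theta'$ and let $d$ be the first witness. Then $\theta'\in\tau_\alpha(\sem{\EE'}_{\eta[R/d]})$, with $\tau_{\leq\alpha}(d)^s\subseteq S$ and $\tau_{<\alpha}(d)\subseteq L$. Use the induction hypothesis, monotonicity and rule 7.

\case{Case $\exists R\,\EE'$} If $s=-$, every instance is at most $F_\alpha$. Apply the induction hypothesis to the instance in which $R$ is constantly $0$; for this value all the sets $\tau_\beta$ are empty. If $s=+$, the instance for some $d\in\sem{\iota^m\to o}$ is at least $T_\alpha$. The set $C=\tau_{\leq\alpha}(d)$ is consistent, because an assertion of this type determines its arguments. In both cases rule 9 applies.
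\end{proof}

\begin{proof}[Proof of Lemma~\ref{complete}]
It suffices to show $\tau_\alpha(M)\subseteq\Delta_N$ for all $\alpha<\kappa$. Assume inductively that $\tau_{<\alpha}(M)\subseteq\Delta_N$.

Let $\Gamma=\tau_{\leq\alpha}(M)^-$. Since $M(\pp)=\sem{\EE_\pp}_M$, Lemma~\ref{extract} and monotonicity give $\Gamma\subseteq\Phi(\Gamma,\Delta_N)^-$. Hence $\Gamma\subseteq\Gamma_N\subseteq\Delta_{N+1}=\Delta_N$.

For the positive part, let $\mathcal S=\{I\in(M]_\alpha\mid\tau_\alpha(I)^+\subseteq\Delta_N\}$. A true value of $M_{<\alpha}$ is a value of $M$ of order $<\alpha$. So (a) gives $\tau_\alpha(M_{<\alpha})^+\subseteq\tau_{<\alpha}(M)$, and $M_{<\alpha}\in\mathcal S$. By (c), $\mathcal S$ is closed under nonempty joins. If $I\in\mathcal S$, then $\tau_{<\alpha}(I)=\tau_{<\alpha}(M)$ by (b), so both $\tau_{\leq\alpha}(I)^+$ and $\tau_{<\alpha}(I)$ are included in $\Delta_N$. By Lemma~\ref{extract},
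\[
\tau_\alpha(T_\PP(I))^+\subseteq\Phi(\Delta_N,\Delta_N)^+\subseteq\Delta_N.
\]
Thus $\mathcal S$ is closed under $T_\PP$. Lemma~\ref{principle} and (b) now give $\tau_\alpha(M)^+\subseteq\Delta_N$.
\end{proof}

\section{Proof of Lemma~\ref{sound}}

We keep the notation of the previous appendix, take $\kappa=\varepsilon_0$, and consider only types of height at most $n$. The proof uses a logical relation with two indices. One is the level up to which values are inspected, as in step-indexing and guarded recursion~\cite{AM01,Nak00}. The other is a vector with one ordinal for each height. Such vectors go back to Howard~\cite{How70}, and the divisibility condition below is that of Ignatiev's frame for provability logic~\cite{Ign93}.

A \emph{budget} is a vector $w=(w_0,\ldots,w_n)$ of ordinals below $\varepsilon_0$ such that $w_n<\omega$ and, for each $i<n$, $w_i=\omega^{w_{i+1}}\cdot\zeta$ for some $\zeta>0$. We write $v\leq w$ and $v<w$ if the inequality holds in \emph{every} coordinate.

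\begin{lemma}\label{interpolate}
Let $w$ be a budget, let $k<w_n$, and let $\gamma_i<w_i$ for $i<n$. Then, there is a budget $v<w$ with $v_n=k$ and $v_i>\gamma_i$ for $i<n$.
\end{lemma}

\begin{proof}
Going down from $v_n=k$, put $v_i=\gamma_i+\omega^{v_{i+1}}$. Division with remainder shows that $\gamma+\omega^\beta$ is the least ordinal above $\gamma$ of the form $\omega^\beta\cdot\zeta$. So $v_i$ has the required form, and $v_{i+1}<w_{i+1}$ gives $v_i<\gamma_i+\omega^{w_{i+1}}\leq w_i$.
\end{proof}

For $\alpha,\gamma<\varepsilon_0$ define
\[
B^s(\alpha,\gamma)=\begin{cases}
\{x\mid x\text{ has sign }s\text{ and order}\leq\gamma\}&\text{if }\gamma\leq\alpha,\\
V_\kappa\setminus\{x\mid x\text{ has sign }\bar s\text{ and order}\leq\alpha\}&\text{if }\gamma>\alpha.
\end{cases}
\]
This set grows with $\gamma$, shrinks as $\alpha$ grows, and is closed under $=_\alpha$. The set $B^+(\alpha,\gamma)$ is upward closed. The set $B^-(\alpha,\gamma)$ is $\{x\mid x\leq F_\gamma\}$ in the first case and $\{x\mid x\leq T_{\alpha+1}\}$ in the second. Hence it is closed under joins, and it is downward closed both for $\leq$ and for each $\sqsubseteq_\beta$ with $\beta\geq\alpha$.

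\begin{definition}
Let $\theta=a_1\to\cdots\to a_m\to s$. By induction on types, $f$ \emph{realizes $\theta$ at $(\alpha,w)$} if
\[
f\,d_1\cdots d_m\in B^s(\beta,u_0)
\]
for all $\beta\leq\alpha$, all budgets $u\geq w$, and all $d_i$ that fit $a_i$ at $(\beta,u)$. An individual \emph{fits} only itself. An element $d$ of a type of height $j$ \emph{fits} $(S,L)$ at $(\beta,u)$ if:
\begin{itemize}
\item $d$ realizes every $\theta'\in S$ at $(\beta,u)$;
\item for every $\theta'\in L$ there is a budget $v$, with $v_i<u_i$ for $i\leq j$, such that $d$ realizes $\theta'$ at $(\gamma,v)$ for all $\gamma<\beta$.
\end{itemize}
An environment $\eta$ realizes a context if $\eta(x)$ realizes $\theta$ for each pair $x:\theta$ in it.
\end{definition}

Both realizing and fitting persist when the level decreases or the budget increases. Realizing at $(\alpha,w)$ is invariant under $=_\alpha$. At type $o$ it means membership in $B^s(\alpha,w_0)$. The next lemma shows that a type is sensitive only to the coordinates up to its height.

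\begin{lemma}\label{local}
Let $f$ have a type of height $j$ and realize $\theta$ at $(\alpha,w)$. If $w'$ is a budget with $w_i\leq w'_i$ for $i\leq j$, then $f$ realizes $\theta$ at $(\alpha,w')$.
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$, all arguments are individuals, and the claim holds because $B^s(\beta,\gamma)$ grows with $\gamma$. Let $j>0$, and let $\bar d$ fit at $(\beta,u')$, where $\beta\leq\alpha$ and $u'\geq w'$. Put $u=(u'_0,\ldots,u'_{j-1},w_j,\ldots,w_n)$. This is a budget because $u'_j\geq w_j$, and $u\geq w$. The predicate arguments have heights below $j$, so by the induction hypothesis they fit at $(\beta,u)$. Hence $f\,\bar d\in B^s(\beta,u_0)=B^s(\beta,u'_0)$.
\end{proof}

\begin{lemma}\label{fundamental}
Let $\Gamma;\Delta\vdash\EE:\theta$, where $\EE$ has $|\EE|$ nodes and the types of its predicate subexpressions have height at most $n$. Let $v<w$ be budgets with $v_n+|\EE|\leq w_n$. Suppose that $\eta$ realizes $\Gamma$ at $(\alpha,w)$, and realizes $\Delta$ at $(\gamma,v)$ for all $\gamma<\alpha$. Then, $\sem{\EE}_\eta$ realizes $\theta$ at $(\alpha,w)$.
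\end{lemma}

\begin{proof}
We use induction on $|\EE|$, for all choices of the other data. Rule 1 holds by assumption. Rule 2 holds since $T_0$ lies in every $B^+$ and $F_0$ in every $B^-$. Rule 5 follows directly from the induction hypothesis. So do rules 4 and 8 and the negative part of rule 9, using the closure properties of $B^\pm$. For the positive part of rule 9, consistency provides a relation with values in $\{F_0,T_0\}$ that realizes all of $C$ at every level and budget. Use it as the value of $R$.

In the remaining cases $|\EE|\geq2$. By Lemma~\ref{interpolate}, choose a budget $u$ with $v<u<w$ and $u_n=w_n-1$. For each $\gamma<\alpha$, $\eta$ realizes $\Delta$ at $(\gamma,u)$, and at $(\gamma',v)$ for all $\gamma'<\gamma$. So the induction hypothesis gives, for $|\EE'|<|\EE|$:
\begin{equation}\label{earlier}
\text{if }\Delta;\Delta\vdash\EE':\theta',\text{ then }\sem{\EE'}_\eta\text{ realizes }\theta'\text{ at }(\gamma,u)\text{ for all }\gamma<\alpha.
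\end{equation}

\case{Rule 3} Let $\EE=\mnot\EE'$, $\theta=s$ and $x=\sem{\EE'}_\eta$. By (\ref{earlier}), $x\in B^{\bar s}(\gamma,u_0)$ for all $\gamma<\alpha$. If $u_0<\alpha$, take $\gamma=u_0$. Then $\mnot x$ has sign $s$ and order at most $u_0+1\leq\min\{\alpha,w_0\}$. If $u_0\geq\alpha$, then $w_0>\alpha$, and $x$ is not a value of sign $s$ and order $<\alpha$. So $\mnot x$ is not a value of sign $\bar s$ and order $\leq\alpha$. In both cases $\mnot x\in B^s(\alpha,w_0)$.

\case{Rule 6} By the induction hypothesis and (\ref{earlier}), $\sem{\EE_2}_\eta$ fits $(S,L)$ at $(\alpha,w)$. It therefore fits at every $(\beta,w')$ with $\beta\leq\alpha$ and $w'\geq w$. Since $\sem{\EE_1}_\eta$ realizes $(S,L)\to\theta$ at $(\alpha,w)$, the claim follows.

\case{Rule 7} Let $\EE=\lambda R.\EE'$ and $\theta=(S,L)\to\theta''$. The type of $R$ has some height $j<n$. Let $\beta\leq\alpha$ and $w'\geq w$, and let $d,\bar d$ be arguments that fit at $(\beta,w')$. For each of the finitely many $\theta'\in L$, let $v^{\theta'}$ be the budget supplied by the definition of fitting. By Lemma~\ref{interpolate}, there is a budget $v'<w'$ with $v'_n=v_n$, $v'\geq v$, and $v'_i\geq v^{\theta'}_i$ for all $\theta'\in L$ and $i\leq j$. By Lemma~\ref{local}, $\eta[R/d]$ realizes $\Delta,R:L$ at $(\gamma,v')$ for all $\gamma<\beta$. It also realizes $\Gamma,R:S$ at $(\beta,w')$. By the induction hypothesis, $\sem{\EE'}_{\eta[R/d]}$ realizes $\theta''$ at $(\beta,w')$. Applying it to $\bar d$ gives a value in $B^s(\beta,w'_0)$, where $s$ is the sign of $\theta$, as required.
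\end{proof}

\begin{proof}[Proof of Lemma~\ref{sound}]
Let $w^k=(\exp_n(ck),\ldots,\exp_1(ck),ck)$. These are budgets, and the pair $w^k<w^{k+1}$ meets the size condition of Lemma~\ref{fundamental} for every $\EE_\pp$. We show by induction on $k$ that $M$ realizes $\Delta_k$ at $(\alpha,w^k)$ for all $\alpha<\kappa$. The lemma then follows by taking $k=N$ and $\alpha=\exp_n(cN)$.

The case $k=0$ is trivial. Assume the statement for $k$. Since $M=T_\PP(M)$, Lemma~\ref{fundamental} shows that $M$ realizes $\Phi(\Delta_k,\Delta_k)^+$ at every $(\alpha,w^{k+1})$. For $\Gamma_k$ we use a second induction, on $\alpha$. Let
\[
\mathcal S=\{I\in(M]_\alpha\mid I\text{ realizes }\Gamma_k\text{ at }(\alpha,w^{k+1})\}.
\]
All pairs in $\Gamma_k$ are negative, so $\mathcal S$ is closed under nonempty joins. Every $I\in\mathcal S$ realizes $\Delta_k$ at $(\gamma,w^k)$ for $\gamma<\alpha$, because $I=_\gamma M$. Since $\Gamma_k\subseteq\Phi(\Gamma_k,\Delta_k)$, Lemma~\ref{fundamental} gives $T_\PP(I)\in\mathcal S$.

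We check that $M_{<\alpha}\in\mathcal S$. Let $(\pp:\theta)\in\Gamma_k$, and let $\bar d$ fit at $(\beta,u)$, where $\beta\leq\alpha$ and $u\geq w^{k+1}$. Put $x=M(\pp)\,\bar d$. We need $\ell(x)\in B^-(\beta,u_0)$. For $\beta<\alpha$ this follows from the inner induction hypothesis and $\ell(x)=_\beta x$. For $\beta=\alpha$, the arguments also fit at each $(\gamma,u)$ with $\gamma<\alpha$. Hence $x\in B^-(\gamma,u_0)$ for all $\gamma<\alpha$, and there are two cases.
\begin{itemize}
\item If $x$ has order $\gamma<\alpha$, then $x\in B^-(\gamma,u_0)$ forces $x=F_\gamma$ and $\gamma\leq u_0$. So $\ell(x)=x\in B^-(\alpha,u_0)$.
\item If $x$ has order at least $\alpha$, then $u_0\geq\alpha$, since otherwise $x\in B^-(u_0,u_0)$ would have order $<\alpha$. So $\ell(x)=F_\alpha\in B^-(\alpha,u_0)$.
\end{itemize}
By Lemma~\ref{principle}, $M\sqsubseteq_\alpha K$ for some $K\in\mathcal S$. The sets $B^-(\beta,\gamma)$ with $\beta\leq\alpha$ are downward closed for $\sqsubseteq_\alpha$. Therefore $M\in\mathcal S$, which completes both inductions.
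\end{proof}

\section{Proofs of Lemma~\ref{towers} and Theorems~\ref{tame} and~\ref{dichotomy}}

\begin{proof}[Proof of Lemma~\ref{towers}]
For $n=0$, use one clause whose body is $\ctrue$ under $k$ negations. For $n\geq1$ we imitate the arithmetic of Church numerals. Let $\pi_0=o$ and $\pi_{i+1}=\pi_i\to\pi_i$, so that $\hgt(\pi_i)=i$. Consider the following program, where $\mathsf e_i:\pi_i$, $\mathsf q_j:\pi_n$ and $\mathsf{goal}:o$:
\[
\begin{array}{llll}
\mathsf e_0&\leftarrow&\mnot\ctrue\\
\mathsf e_1&\leftarrow&\lambda X.\,\mnot\mnot X\\
\mathsf e_i&\leftarrow&\lambda G.\lambda X.\;X\vee(\mathsf e_i\,G\,(G\,X))&(2\leq i\leq n)\\
\mathsf q_0&\leftarrow&\mathsf e_n\\
\mathsf q_{j+1}&\leftarrow&\lambda X.\;X\vee(\mathsf q_{j+1}\,(\mathsf q_j\,X))&(j<k)\\
\mathsf{goal}&\leftarrow&\mathsf q_k\,\mathsf e_{n-1}\cdots\mathsf e_0
\end{array}
\]

We first show that $\mathsf{goal}$ is false. Let $\theta_0=-$ and $\theta_{i+1}=(\{\theta_i\},\{\theta_i\})\to\theta_i$. By the maximality of $\Gamma_N=\Delta_N^-$, a negative pair $\pp:\theta$ belongs to $\Delta_N$ whenever $\Delta_N^-\cup\{\pp:\theta\};\Delta_N\vdash\EE_\pp:\theta$. Going through the clauses in the order shown, this criterion yields $\mathsf e_i:\theta_i$, then $\mathsf q_j:\theta_n$, and finally $\mathsf{goal}:-$. Indeed, the bound variables and the earlier constants have their assertions in both contexts, and no recursive occurrence lies inside an argument or under a negation. By Lemma~\ref{sound}, $\mathsf{goal}$ is false in $M=M^{\varepsilon_0}_\PP$.

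We now bound its order from below. In the rest of the proof, $\beta$ and $\gamma$ are nonzero ordinals below $\varepsilon_0$. Let $\beta*_1\gamma=\beta+\gamma$, $\beta*_2\gamma=\beta\cdot\gamma$, and $\beta*_i\gamma=\beta^\gamma$ for $i\geq3$. For $x\in\sem{\pi_0}$, write $x\succeq\gamma$ if $x\geq F_\gamma$. For $f\in\sem{\pi_i}$ with $i\geq1$, write $f\succeq\gamma$ if $x\succeq\beta$ implies $f\,x\succeq\beta*_i\gamma$ for all $x$ and $\beta$. We have two facts:
\begin{itemize}
\item If $f\geq f_m\succeq\gamma_m$ for all $m\geq1$ and $\gamma=\sup_m\gamma_m$, then $f\succeq\gamma$. This follows by induction on $i$, as $*_i$ preserves nonempty suprema in its second argument.
\item If $f\succeq\gamma$, then the iterate $f^m$ satisfies $f^m\succeq\gamma\cdot m$ for $i=1$, and $f^m\succeq\gamma^m$ for $i\geq2$.
\end{itemize}
Suppose that $f,g\in\sem{\pi_i}$, that $f\succeq\gamma$, and that $g\,x=x\vee g(f\,x)$ for all $x$. Then $g\geq f^m$ for all $m$, so the two facts give $g\succeq\gamma*_{i+1}\omega$.

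Clearly $M(\mathsf e_0)\succeq1$ and $M(\mathsf e_1)\succeq1$. Since $M$ is a fixed point, the last observation gives $M(\mathsf e_i)\succeq\omega$ for $i\geq2$. By induction on $j$, it also gives $M(\mathsf q_j)\succeq\omega^j$ if $n=1$, and $M(\mathsf q_j)\succeq\omega^{\omega^j}$ if $n\geq2$. In the latter case, each of the $n-2$ applications to $\mathsf e_{n-1},\ldots,\mathsf e_2$ turns a bound $\gamma$ into $\omega^\gamma$. The applications to $\mathsf e_1$ and $\mathsf e_0$ do not decrease the bound. For every $n\geq1$ we obtain $M(\mathsf{goal})\geq F_{\exp_n(k)}$. As this value is false, its order is at least $\exp_n(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tame}]
By Lemmas~\ref{complete} and~\ref{sound}, $M^\infty_\PP(\At)$ has sign $s$ iff $(\At:s)\in\Delta_N$, and $\Delta_N$ is computable from $\PP$. The same lemmas give $\depth(\PP)\leq\exp_n(cN)+1<\exp_n(\omega)$. By Lemma~\ref{towers}, the depth of the class at height $n$ is at least $\sup_k\exp_n(k)=\exp_n(\omega)$. Taking the supremum over $n$ gives $\varepsilon_0$.
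\end{proof}

\begin{proof}[Proof of Theorem~\ref{dichotomy}]
In the first case, all programs in $\mathcal D_Q$ are tame, and $\mathcal D_Q$ contains those of Lemma~\ref{towers}. The claims follow from Theorems~\ref{uniform} and~\ref{tame}.

In the second case, apply Lemma~\ref{lower} with a type $\rho\in Q$ of positive height. As in the proof of Theorem~\ref{full}, the depths of the resulting one-clause programs have supremum $\Lambda$, and no program has greater depth. For undecidability, let $\psi$ be a first-order sentence, and let $\varphi$ be its conjunction with a second-order sentence saying that the universe is finite. If $\psi$ has a finite model, then $M^\infty_\PP(\pp)$ is true and has finite order, so $M^\kappa_\PP(\pp)$ is true for every $\kappa$. Otherwise $\varphi$ is unsatisfiable, and $M^\kappa_\PP(\pp)$ is true for no $\kappa$. Finite satisfiability of first-order sentences is undecidable~\cite{Tra50}, and the claim follows.
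\end{proof}

\end{document}
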